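\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\JSD}{\operatorname{JSD}}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Fixed-Composition Shuffle Asymptotics\\ from an Exact Residual Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Shvets's asymptotics for neighboring shuffled histograms. Let $T_{n,k}$ be the histogram law of $n$ independent messages, of which $k$ have law $W_1$ and the rest have law $W_0$, both laws being strictly positive on a finite alphabet. Shvets showed that, for $k/n$ bounded away from $0$ and $1$, the likelihood ratio $T_{n,k+1}/T_{n,k}$ is affine in the histogram up to a residual of order $n^{-1}$ in $L^2$ and $L^4$. From this follow the Jensen--Shannon divergence up to $O(n^{-2})$ and both local privacy curves up to $O(n^{-1})$. That proof rests on a multivariate lattice Edgeworth expansion with a differentiable remainder. We replace the expansion by a three-line polynomial identity, which shows that the residual is a bounded multiple of the conditional expectation of a product of two independent centered averages. Jensen's inequality then gives the bound. The argument covers all moments and all $0\le k<n$, and its constants depend only on the local privacy level. It therefore also determines the worst-case privacy curve on the local scale up to $O(n^{-1})$.
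\end{abstract}

\tableofcontents

\section{Introduction}

In the shuffle model, users randomize their data locally and the analyst receives the messages without the identities of their senders. Suppose that each of $n$ users holds a bit $b$ and sends one message drawn from a law $W_b$ on $\Y=\{1,\dots,d\}$. The analyst then sees only the vector $N$ of symbol counts. Its law $T_{n,k}$ is determined by the number $k$ of users who hold a one, and privacy is a question about the pairs $(T_{n,k},T_{n,k+1})$.

Shvets \cite{Shvets} found the constant that governs these pairs. Put
\[
 v=W_1-W_0,\qquad \Sigma_b=\diag(W_b)-W_bW_b^\top,\qquad
 \Sigma_\pi=(1-\pi)\Sigma_0+\pi\Sigma_1,
\]
and write ${}^+$ for the Moore--Penrose inverse. The score and the Fisher constant are
\[
 s_\pi=\Sigma_\pi^+v,\qquad I_\pi=v^\top s_\pi .
\]
The central estimate of \cite{Shvets} says that, with $\pi=k/n$, the likelihood ratio is close to $1+n^{-1}s_\pi^\top(N-\E N)$. It is obtained there by approximating individual histogram probabilities to high relative accuracy and dividing. This paper computes the difference between the likelihood ratio and its affine approximation exactly, in a form from which its size can be read off.

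\subsection{Scope and limitations}

As in \cite{Shvets}, inputs are binary, the alphabet is finite, and $W_0,W_1$ have full support. We do not need the interior condition $k/n\in[\eta,1-\eta]$ imposed there. We do not revisit the third-order expansion at $k=0$, exact accounting, multi-message shuffling, or the randomized-response boundary. Their proofs in \cite{Shvets} do not involve the Edgeworth expansion.

No lemma of \cite{Shvets} is assumed. The residual and divergence theorems are proved from first principles. The privacy-curve theorem quotes one result, the mean central limit theorem for a sum of independent real variables. It takes the place of the non-uniform Berry--Esseen inequality quoted at the same step in \cite{Shvets}.

\subsection{Main contributions}

\paragraph{Results reproved.}
The main result of \cite{Shvets} has three parts. Let $P=T_{n,k}$, $Q=T_{n,k+1}$, $\pi=k/n$, and $\mu_n=\sqrt{I_\pi/n}$, and define $Z$ and $R$ by
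\begin{equation}\label{eq:decomp}
 \frac{Q(N)}{P(N)}-1=\frac Zn+R,\qquad Z=s_\pi^\top(N-\E_PN).
\end{equation}
The first part \cite[Lemma 5.3, Proposition 5.4]{Shvets} is the residual theorem,
\[
 \E_P[RZ]=0,\qquad \E_PR^2=O(n^{-2}),\qquad \E_PR^4=O(n^{-4}).
\]
The second \cite[Theorems 6.4, 6.5]{Shvets} is the expansion
\[
 \JSD(P\Vert Q)=\frac{I_\pi}{8n}+O(n^{-2}),
\]
together with the leading term of every smooth $f$-divergence. The third \cite[Theorem 7.3, Corollary 7.5]{Shvets} states that, for bounded $t\ge0$, both directed privacy curves at $\eps=t\mu_n$ equal
\[
 \mu_n\{\varphi(t)-t\Phi(-t)\}+O(n^{-1}),
\]
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Theorems~\ref{thm:residual}, \ref{thm:div}, and~\ref{thm:curve} below contain these three statements.

\paragraph{New ingredient.}
Lemma~\ref{lem:identity} is an exact formula for $R$. Up to a bounded factor, $R$ is $\pi$ times the conditional expectation, given $N$, of a product of two centered functions of two different users' messages. These may be any two users who hold a one. Each function can therefore be averaged over about $k/2$ users, which reduces its size to $O(k^{-1/2})$. Hence $R$ has size $\pi/k=1/n$.

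\paragraph{Additional uniformity.}
The resulting bounds hold for every $n\ge1$ and every $0\le k<n$, and they do not depend on $d$. One can thus maximize over $k$, which an interior theorem does not allow (Corollary~\ref{cor:worst}).

\subsection{Main theorem dependency map}

Table~\ref{tab:map} lists the steps. The main simplification is in the first two rows, which remove the whole appendix of \cite{Shvets} and the posterior expansion built on it.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}L{0.2\textwidth}L{0.3\textwidth}L{0.42\textwidth}@{}}
\toprule
Layer & Argument here & Counterpart in \cite{Shvets}\\
\midrule
Exact identity (Lemma~\ref{lem:identity}) & Subtract two polynomials and use $\Sigma_\pi s_\pi=v$ & Exponential tilting, aperiodicity, Fourier inversion on three regions, $C^1$ Edgeworth remainder, two ratio lemmas (Lemmas A.1--A.5)\\
\addlinespace
Residual bound (Theorem~\ref{thm:residual}) & Average the identity and apply Jensen's inequality, with Lemmas~\ref{lem:moments} and~\ref{lem:score} & Truncation to a moderate-deviation window, softmax expansion, perturbation of $\Sigma_\pi^+$, moments up to order $36$\\
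\addlinespace
Divergences (Theorem~\ref{thm:div}) & Taylor's formula on the whole range of the likelihood ratio & Taylor's formula on a good event, with tail estimates\\
\addlinespace
Privacy curves (Theorem~\ref{thm:curve}) & Lipschitz comparison and the mean central limit theorem & Lipschitz comparison and a non-uniform Berry--Esseen bound\\
\bottomrule
\end{tabular}
\caption{The proof by layers. The last two layers each depend on Theorem~\ref{thm:residual}.}
\label{tab:map}
\end{table}

\subsection{Relation to prior work}

The three results and the constant $I_\pi$ are due to Shvets \cite{Shvets}, whose proof is the only earlier one known to us. We keep from that paper the orthogonality computation and the plan of deriving the divergences by Taylor's formula and the privacy curves by a Lipschitz comparison. For $k=0$ the residual vanishes, a fact that \cite{Shvets} traces to Girgis et al.\ \cite{Girgis}. When all unchanged users have the same law, exact $U$-statistic formulas for likelihood ratios appear in \cite[Section 9]{Shvets} and \cite[Section 3]{ShvetsRec}. The difficulty in the present problem is that the unchanged users have two different laws.

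The devices we combine have classical precedents. The closest in spirit to Lemma~\ref{lem:identity} is the identity of Mantel--Hankey \cite{MantelHankey} between the expected cross-products of a $2\times2$ table given its margins. Generating polynomials are a standard tool for sums of non-identical categorical variables; see Roos \cite{Roos}. Writing a score as a conditional expectation in several ways, averaging, and applying Jensen's inequality is Blachman's proof \cite{Blachman} of the Fisher information inequality. Here that device is applied one order higher, to what remains after the linear score is subtracted.

Other work on these pairs has a different objective. Balle et al.\ \cite{Balle} and Feldman--McMillan--Talwar \cite{FMT} obtain privacy upper bounds for general randomizers by hiding the changed message among identically distributed ones. Han--Niles-Weed \cite{HNW}, strengthening a result of Hannan--Robbins \cite{HannanRobbins}, bound the total variation distance between neighboring permutation mixtures by $O(n^{-1/2})$. These bounds apply more widely but do not identify $I_\pi$.

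\subsection{Road map}

Sections~\ref{sec:model} and~\ref{sec:score} fix notation and bound the score. Section~\ref{sec:identity} proves the identity, and Section~\ref{sec:residual} deduces the residual theorem. Sections~\ref{sec:div} and~\ref{sec:curve} treat divergences and privacy curves. Appendix~\ref{app:pointwise}, which the main proof does not use, recovers the pointwise linearization of \cite{Shvets} as well.

\section{Model, definitions, and privacy curves}\label{sec:model}

\subsection{Histogram laws and support}

We assume $W_0\ne W_1$, since otherwise all quantities in the three results vanish. Let
\[
 \delta_{\rm full}=\min_{b,y}W_b(y)>0,\qquad
 \kappa=\max_y\max\left\{\frac{W_1(y)}{W_0(y)},\frac{W_0(y)}{W_1(y)}\right\}\le\frac1{\delta_{\rm full}} .
\]
Thus $\log\kappa$ is the local privacy level. Vectors in $\mathbb R^d$ are regarded as functions on $\Y$, and are multiplied and divided pointwise. The function $r_b=v/W_b$ is centered under $W_b$ and satisfies $|r_b|\le\kappa$.

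Fix $n\ge1$ and $0\le k<n$, and put $\pi=k/n$. Let $Y_1,\dots,Y_n$ be independent messages with histogram $N$. Under $\E_P$ the first $k$ messages have law $W_1$, and under $\E_Q$ the first $k+1$ do. All the others have law $W_0$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm, taken under $\E_P$ unless another law is specified. \emph{Constants in $O(\cdot)$ depend only on $\kappa$ and on any subscripts shown.}

\subsection{Likelihood ratio and privacy curves}

Write
\[
 L=Q(N)/P(N),\qquad U=L-1,\qquad X=Z/n,
\]
so that \eqref{eq:decomp} reads $U=X+R$. The two joint laws of the messages have ratio $(W_1/W_0)(Y_{k+1})$. Summing over the sequences with a given histogram shows that
\[
 L\in J:=[\min W_1/W_0,\ \max W_1/W_0]\subseteq[1/\kappa,\kappa].
\]
The privacy curve is $\delta_{Q\Vert P}(\eps)=\sup_E\{Q(E)-e^\eps P(E)\}$. The supremum is attained on the set of histograms that contribute positively, so
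\begin{equation}\label{eq:curves}
 \delta_{Q\Vert P}(\eps)=\E_P(L-e^\eps)_+,\qquad
 \delta_{P\Vert Q}(\eps)=\E_P(1-e^\eps L)_+ .
\end{equation}
The worst-case curve $\delta_{\rm shuf}(\eps)$ is the maximum of both quantities over $0\le k<n$. We also use $D_f(Q\Vert P)=\E_Pf(L)$ and $\JSD(P\Vert Q)=\frac12\KL(P\Vert\frac{P+Q}2)+\frac12\KL(Q\Vert\frac{P+Q}2)$.

\subsection{Moments of bounded averages}

We include the proof of the following standard bound.

\begin{lemma}[Bounded averages]\label{lem:moments}
If $\xi_1,\dots,\xi_\ell$ are independent and centered with $|\xi_i|\le c$, then for every even $p\ge2$,
\[
 \Bigl\|\frac1\ell\sum_{i=1}^\ell\xi_i\Bigr\|_p\le c\sqrt{2p/\ell}.
\]
\end{lemma}

\begin{proof}
Let $p=2q$. The claim is trivial if $q>\ell$. Otherwise expand $\E(\sum_i\xi_i)^p$. A term vanishes if some index occurs exactly once, so each remaining term involves at most $q$ distinct indices. There are at most $\binom\ell q q^{2q}\le(e\ell q)^q\le(2p\ell)^q$ such terms, and each is at most $c^p$.
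\end{proof}

\section{Fixed-composition score and Fisher constant}\label{sec:score}

We have $\Sigma_b\one=0$, and for $z\perp\one$,
\begin{equation}\label{eq:gap}
 z^\top\Sigma_bz=\min_{c\in\mathbb R}\sum_yW_b(y)(z_y-c)^2\ge\delta_{\rm full}\sum_yz_y^2 .
\end{equation}
Hence $\Sigma_\pi$ is positive definite on $\one^\perp$. Since $v\in\one^\perp$, it follows that $\Sigma_\pi s_\pi=v$ and $I_\pi=s_\pi^\top\Sigma_\pi s_\pi>0$. Center the score under each of the two laws by setting
\[
 g_b(y)=s_\pi(y)-W_b^\top s_\pi .
\]
Then $\Sigma_bs_\pi=W_bg_b$. The equation $\Sigma_\pi s_\pi=v$ and the definition of $Z$ become
\begin{align}
 v&=(1-\pi)W_0g_0+\pi W_1g_1,\label{eq:normal}\\
 Z&=\sum_{i\le k}g_1(Y_i)+\sum_{i>k}g_0(Y_i).\label{eq:Z}
\end{align}
Under $\E_P$ the summands in \eqref{eq:Z} are independent and centered, and $\E_PZ^2=ns_\pi^\top\Sigma_\pi s_\pi=nI_\pi$.

Put
\[
 I_*=\max_b\sum_yW_b(y)r_b(y)^2=\max\{\chi^2(W_1\Vert W_0),\chi^2(W_0\Vert W_1)\}.
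\]
The inequality $I_\pi\le I_*$ below is proved by convexity in \cite[Proposition 3.4]{Shvets}.

\begin{lemma}[Bounded score]\label{lem:score}
We have $I_\pi\le I_*\le\kappa$ and $|g_0|,|g_1|\le2\kappa$.
\end{lemma}

\begin{proof}
For either $b$ we have $I_\pi=\sum_yW_br_bg_b$, so $I_\pi^2\le I_*\,s_\pi^\top\Sigma_bs_\pi$ by Cauchy--Schwarz. Averaging over $b$ with weights $1-\pi$ and $\pi$ gives $I_\pi^2\le I_*I_\pi$. Moreover $\sum_yW_br_b^2=\sum_yW_{1-b}^2/W_b-1\le\kappa$.

Let $\overline W=(1-\pi)W_0+\pi W_1$. By \eqref{eq:normal}, $v(y)/\overline W(y)$ is a convex combination of $g_0(y)$ and $g_1(y)$. Its absolute value is at most $\max_b|r_b(y)|\le\kappa$, and $g_0(y)-g_1(y)=I_\pi\in[0,\kappa]$. This gives the bound on $g_0$ and $g_1$.
\end{proof}

\begin{remark}[Mixture proxy]
The convex combination just used is $v/\overline W=g_0-\pi I_\pi W_1/\overline W$. Multiply by $v$, substitute $W_1=\overline W+(1-\pi)v$, and sum over $y$. With $I^{\rm mix}=\sum_yv^2/\overline W$, the result is $I_\pi=I^{\rm mix}+\pi(1-\pi)I_\pi I^{\rm mix}$. This is \cite[Proposition 3.2]{Shvets}, and it shows that $I_\pi>I^{\rm mix}$ for $0<\pi<1$.
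\end{remark}

\section{Exact residual identity}\label{sec:identity}

\begin{lemma}[Two-user formula for the residual]\label{lem:identity}
If $k=0$, then $R=0$. If $k\ge1$, then for any distinct $i,j\in\{1,\dots,k+1\}$,
\begin{equation}\label{eq:identity}
 R=\pi L\;\E_Q\bigl[r_1(Y_i)\,g_1(Y_j)\mid N\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_d$ be indeterminates, and write $x^N=\prod_yx_y^{N_y}=x_{Y_1}\cdots x_{Y_n}$. For $u\in\mathbb R^d$ put $\lin u=\sum_yu(y)x_y$. Let $A=\lin{W_0}$, $B=\lin{W_1}$, and $m=n-k$, so that $B-A=\lin v$.

By independence, the expectation of $x^N$ is a product of one factor $\lin{W_b}$ for each user with input $b$. Inserting a function $h$ of one user's message changes that user's factor to $\lin{W_bh}$. Using $\E_P[Lx^N]=\E_Q[x^N]$ and \eqref{eq:Z}, we get
\begin{align*}
 \E_P[Ux^N]&=A^{m-1}B^{k+1}-A^mB^k=\lin v\,A^{m-1}B^k,\\
 \E_P[Xx^N]&=(1-\pi)\lin{W_0g_0}\,A^{m-1}B^k+\pi\lin{W_1g_1}\,A^mB^{k-1}.
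\end{align*}
If $k=0$, the last term is absent and the two lines agree by \eqref{eq:normal}, so $R=0$. If $k\ge1$, subtracting and using \eqref{eq:normal} gives
\[
 \E_P[Rx^N]=\pi\lin{W_1g_1}\,A^{m-1}B^{k-1}(B-A)
 =\pi\lin{W_1r_1}\lin{W_1g_1}\,A^{m-1}B^{k-1}.
\]
Under $\E_Q$ there are $m-1$ users with input $0$ and $k+1$ with input $1$. The right side is therefore $\pi\E_Q[r_1(Y_i)g_1(Y_j)x^N]$. Equating the coefficients of $x^\nu$ for a histogram $\nu$ yields
\[
 P(\nu)R(\nu)=\pi Q(\nu)\,\E_Q[r_1(Y_i)g_1(Y_j)\mid N=\nu].\qedhere
\]
\end{proof}

\section{Regression and residual bounds}\label{sec:residual}

\begin{theorem}[Residual decomposition]\label{thm:residual}
For all $0\le k<n$ we have $\E_P[RZ]=0$, and for every even $p\ge2$,
\[
 \|R\|_p\le\frac{8p\kappa^3}{n}.
\]
In particular $\E_PR^2=O(n^{-2})$, $\E_PR^4=O(n^{-4})$, and $\E_P|R|=O(n^{-1})$.
\end{theorem}

\begin{proof}
Since $\E_QN-\E_PN=v$, we have $\E_P[UZ]=\E_QZ-\E_PZ=I_\pi=\E_P[XZ]$. This is the orthogonality.

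For the bound we may assume $k\ge1$. Let $\ell=\lceil k/2\rceil$, so that $2\ell\le k+1$ and $\pi/\ell\le2/n$. Put
\[
 \bar r=\frac1\ell\sum_{i=1}^{\ell}r_1(Y_i),\qquad
 \bar g=\frac1\ell\sum_{j=\ell+1}^{2\ell}g_1(Y_j).
\]
Under $\E_Q$ these two averages are independent. Their summands are centered and bounded by $\kappa$ and $2\kappa$, respectively. Averaging \eqref{eq:identity} over $i\le\ell<j\le2\ell$ gives
\[
 R=\pi L\;\E_Q[\bar r\bar g\mid N].
\]
By $L\le\kappa$, conditional Jensen, and Lemma~\ref{lem:moments},
\[
 \E_PR^p=\pi^p\,\E_Q\Bigl[L^{p-1}\bigl(\E_Q[\bar r\bar g\mid N]\bigr)^p\Bigr]
 \le(\pi\kappa)^p\,\E_Q\bar r^{\,p}\;\E_Q\bar g^{\,p}
 \le\Bigl(\frac{4p\kappa^3\pi}{\ell}\Bigr)^p
 \le\Bigl(\frac{8p\kappa^3}{n}\Bigr)^p.\qedhere
\]
\end{proof}

\begin{corollary}[Likelihood-ratio moments]\label{cor:moments}
Uniformly in $0\le k<n$,
\[
 \E_PU=0,\qquad \E_PU^2=\frac{I_\pi}n+O(n^{-2}),\qquad
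 \E_PU^3=O(n^{-2}),\qquad \E_PU^4=O(n^{-2}).
\]
\end{corollary}

\begin{proof}
The first identity is $\E_PL=1$, and orthogonality gives $\E_PU^2=I_\pi/n+\E_PR^2$. By \eqref{eq:Z}, $X$ is an average of $n$ independent centered variables bounded by $2\kappa$. Thus $\|X\|_4=O(n^{-1/2})$ by Lemma~\ref{lem:moments}, and hence $\|U\|_4=O(n^{-1/2})$. Third moments of independent centered variables add, so $|\E_PX^3|\le8\kappa^3/n^2$. Finally,
\[
 \E_P|U^3-X^3|=\E_P|R(U^2+UX+X^2)|\le\|R\|_2\bigl(\|U\|_4+\|X\|_4\bigr)^2=O(n^{-2}).\qedhere
\]
\end{proof}

\section{Jensen--Shannon and smooth divergence expansions}\label{sec:div}

\begin{theorem}[Divergence constants]\label{thm:div}
Uniformly in $0\le k<n$,
\[
 \JSD(P\Vert Q)=\frac{I_\pi}{8n}+O(n^{-2}).
\]
More generally, if $f\in C^4(J)$ and $f(1)=0$, then
\[
 D_f(Q\Vert P)=\frac{f''(1)}2\,\frac{I_\pi}n+O_f(n^{-2}).
\]
If $f$ is only bounded on $J$ and $C^3$ near $1$, with $f(1)=0$, the same holds with remainder $O_f(n^{-3/2})$.
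\end{theorem}

\begin{proof}
For $f\in C^4(J)$ and all $1+u\in J$, Taylor's formula gives
\[
 f(1+u)=f'(1)u+\tfrac12f''(1)u^2+\tfrac16f'''(1)u^3+O_f(u^4).
\]
Put $u=U$ and apply Corollary~\ref{cor:moments}. The Jensen--Shannon divergence is $D_f$ for
\[
 f(w)=\frac w2\log w-\frac{1+w}2\log\frac{1+w}2,
\]
which is smooth on $[1/\kappa,\kappa]$ and has $f''(1)=1/4$.

Under the weaker hypothesis, $f(1+u)=f'(1)u+\frac12f''(1)u^2+O_f(|u|^3)$ on all of $J$. This follows from Taylor's formula near $u=0$ and from boundedness elsewhere. Now use $\E_P|U|^3\le\|U\|_4^3=O(n^{-3/2})$.
\end{proof}

Taking $f(w)=w^\alpha-1$ for a fixed $\alpha>1$ shows that the R\'enyi divergence $(\alpha-1)^{-1}\log\E_PL^\alpha$ equals $\alpha I_\pi/(2n)+O_\alpha(n^{-2})$.

\section{Gaussian privacy curves}\label{sec:curve}

\subsection{Two-sided local curve}

Let $G$ be standard normal, and put
\[
 \psi(t)=\E(G-t)_+=\varphi(t)-t\Phi(-t).
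\]
We use the mean central limit theorem in the following form \cite[Theorem 1.1 and (10)]{Goldstein}. If $\xi_1,\dots,\xi_n$ are independent and centered, with finite third moments and total variance $\sigma^2>0$, then every $1$-Lipschitz function $h$ satisfies
\begin{equation}\label{eq:clt}
 \Bigl|\E h\Bigl(\sum_i\xi_i\Bigr)-\E h(\sigma G)\Bigr|\le\frac1{\sigma^2}\sum_i\E|\xi_i|^3 .
\end{equation}
When all $|\xi_i|\le c$, the right side is at most $c$.

\begin{theorem}[Local privacy curves]\label{thm:curve}
Fix $\tau<\infty$. Uniformly in $0\le k<n$ and $0\le\eps\le\tau/\sqrt n$, both $\delta_{Q\Vert P}(\eps)$ and $\delta_{P\Vert Q}(\eps)$ equal
\[
 \mu_n\psi(\eps/\mu_n)+O_\tau(n^{-1}).
\]
In particular, at $\eps=t\mu_n$ with $0\le t\le\tau$, both equal $\mu_n\{\varphi(t)-t\Phi(-t)\}+O_\tau(n^{-1})$.
\end{theorem}

\begin{proof}
The variable $X$ has variance $\mu_n^2$ and is a sum of independent centered terms bounded by $2\kappa/n$. By \eqref{eq:clt} and Theorem~\ref{thm:residual}, every $1$-Lipschitz $h$ satisfies
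\[
 |\E_Ph(U)-\E h(\mu_nG)|\le\E_P|R|+2\kappa/n=O(n^{-1}).
\]
Since $G$ is symmetric, for either sign we obtain
\[
 \E_P(\pm U-\eps)_+=\mu_n\psi(\eps/\mu_n)+O(n^{-1}).
\]
The arguments of the positive parts in \eqref{eq:curves} are
\begin{align*}
 L-e^\eps&=(U-\eps)-(e^\eps-1-\eps),\\
 1-e^\eps L&=(-U-\eps)-(e^\eps-1-\eps)-(e^\eps-1)U .
\end{align*}
The correction terms are $O_\tau(n^{-1})$ in $L^1$, because $\eps\le\tau/\sqrt n$ and $\E_P|U|=O(n^{-1/2})$. The positive part is $1$-Lipschitz, so the first claim follows. The second follows from the first because $\mu_n\le\sqrt{\kappa/n}$.
\end{proof}

\begin{remark}[Privacy loss]
Write $\log L=X-\frac12\mu_n^2+\rho_n$. Since $|\log L-U|\le\frac12\kappa^2U^2$, we have $\E_P|\rho_n|=O(n^{-1})$. Theorem~\ref{thm:div} with $f=\log$ gives $\E_P\rho_n=O(n^{-2})$. This is the expansion in \cite[Theorem 7.1]{Shvets}.
\end{remark}

\subsection{Worst case over compositions}

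\begin{corollary}[Worst-case local curve]\label{cor:worst}
Let $\mu_*=\sqrt{I_*/n}$. Uniformly in $0\le\eps\le\tau/\sqrt n$,
\[
 \delta_{\rm shuf}(\eps)=\mu_*\psi(\eps/\mu_*)+O_\tau(n^{-1}).
\]
\end{corollary}

\begin{proof}
Exchanging the two input labels does not change $\delta_{\rm shuf}$, so assume $I_*=\chi^2(W_1\Vert W_0)$. At $k=0$, equation \eqref{eq:normal} gives $g_0=r_0$ and hence $I_0=I_*$. By Lemma~\ref{lem:score}, $\max_kI_{k/n}=I_*$. The function $\mu\mapsto\mu\psi(\eps/\mu)$ has derivative $\varphi(\eps/\mu)>0$. Now take the maximum over $k$ in Theorem~\ref{thm:curve}.
\end{proof}

\section{Discussion}

The identity explains why the covariance $\Sigma_\pi$ appears. The equation $\Sigma_\pi s_\pi=v$ makes the generating polynomial of the residual divisible by two linear forms whose coefficients sum to zero, whereas that of $L-1$ has one such factor. Each of these factors can be averaged over many users and gains a square root. The residual and divergence theorems thus need no normal approximation, and the Gaussian law enters only through the scalar sum \eqref{eq:Z}.

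We have not optimized the dependence on $\kappa$. Corollary~\ref{cor:worst} shows that an endpoint composition is worst up to $O(n^{-1})$ on the local scale. It does not identify the exact maximizer for a given $n$.

\appendix
\section{Pointwise linearization}\label{app:pointwise}

The bound in Theorem~\ref{thm:residual} grows only linearly in $p$, so it also controls $R$ at individual histograms. This yields \cite[Theorem 5.1]{Shvets}, again for all compositions. In this appendix $|\cdot|$ is the Euclidean norm, and $C$ denotes constants depending only on $(d,\delta_{\rm full})$.

\begin{corollary}[Pointwise bound on a typical set]
Let $n\ge2$, $0\le k<n$, and $\pi'=k/(n-1)$. Let $\mathcal A$ be the set of histograms $\nu$ with $\max_y|\nu_y-\E_PN_y|\le n^{5/8}$. Then $P(\mathcal A^c)\le2d\exp(-2n^{1/4})$, and for all $\nu\in\mathcal A$,
\[
 \bigl|U(\nu)-n^{-1}s_{\pi'}^\top(\nu-\E_PN)\bigr|\le Cn^{-3/4}.
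\]
\end{corollary}

\begin{proof}
The probability bound is Hoeffding's inequality for each coordinate. By \eqref{eq:gap}, the operators $\Sigma_\pi^+$ and $\Sigma_{\pi'}^+$ have norm at most $1/\delta_{\rm full}$. The left side of the second bound is thus at most $C$, and we may assume that $n$ is large. Also
\[
 s_{\pi'}-s_\pi=(\pi-\pi')\Sigma_{\pi'}^+(\Sigma_1-\Sigma_0)s_\pi
\]
has norm at most $C/n$. It therefore suffices to prove $|R(\nu)|\le Cn^{-3/4}$.

Under $\E_P$ write $N=M+S$, where $M$ is the histogram of the larger input class. Say that this class has $a\ge n/2$ users and law $W_b$. Since $\E_P|S-\E_PS|^2\le n/2$, the event $|S-\E_PS|\le\sqrt n$ has probability at least $1/2$. On this event $|\nu-S-aW_b|\le Cn^{5/8}$, so $q=(\nu-S)/a$ is a probability vector when $n$ is large, and
\[
 a\KL(q\Vert W_b)\le a\chi^2(q\Vert W_b)\le Cn^{1/4}.
\]
For any probability vector $q$ with $aq$ integral, the multinomial vector $M$ equals $aq$ with probability at least $(a+1)^{-d}e^{-a\KL(q\Vert W_b)}$ \cite[Theorem 11.1.4]{CoverThomas}. As $M$ and $S$ are independent, $P(\nu)\ge\exp(-Cn^{1/4})$. Theorem~\ref{thm:residual} with $p=2\lceil n^{1/4}\rceil$ now gives
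\[
 |R(\nu)|\le P(\nu)^{-1/p}\|R\|_p\le Cn^{-3/4}.\qedhere
\]
\end{proof}

\end{document}
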